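# The Exact Worst-Case Torque of Per-Joint Barrier Control for Euler-Lagrange Systems with Switching Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much torque per-joint barrier feedback can demand while it enforces symmetric time-varying state constraints. The plant is a fully actuated Euler-Lagrange system with measured state and unknown state-dependent forces. Its inertia may switch arbitrarily between bounds of ratio $\kappa$. For constant envelopes and zero initial torque, the peak joint torque is at most $\Gamma_n$ times the peak load, for every odd increasing barrier and every choice of widths. The constant $\Gamma_n$ is explicit, is optimal for $n\ge2$ joints, and grows like $\big((\kappa+1)/(2\sqrt\kappa)\big)^n$ for $\kappa>1$. Shrinking envelopes add only a term proportional to their speed, so the joint errors can vanish at different prescribed rates with bounded torque. The exact constant is also found for equal envelopes with a common convex barrier. One barrier shared by all joints lowers the factor to $(\kappa+1)/(2\sqrt\kappa)$.

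**Keywords:** Barrier Lyapunov function, prescribed performance, Euler-Lagrange system, input bounds

## 1. Introduction

Robots that carry unknown payloads are modelled as Euler-Lagrange (EL) systems whose inertia changes during operation. Their safety requirements are usually stated joint by joint, as time-varying bounds on the tracking errors. Barrier Lyapunov functions (Tee et al., 2009), funnel control (Ilchmann et al., 2002) and prescribed performance control (Bechlioulis and Rovithakis, 2014) enforce such bounds by a feedback that grows without limit at the boundary.

Sankaranarayanan et al. (2023) placed a barrier inside the sliding variable of an adaptive controller. This let them treat time-varying constraints when the uncertainty is state-dependent and not bounded a priori, and they tested the design on a pick-and-place task. Recent EL designs with per-joint position and velocity envelopes include Gupta et al. (2026) and Gkesoulis et al. (2026).

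An unbounded feedback is useful only if the actuators can deliver the values that it actually takes. The usual Lyapunov estimate for per-joint barriers says little about these values, since it deteriorates when one envelope becomes narrow relative to another. Bounded input with a vanishing envelope is known for a single scalar funnel (Lee and Trenn, 2019; Berger et al., 2021). Under input limits, existing designs either widen the envelope (Berger, 2024) or impose sufficient feasibility conditions (Hopfe et al., 2010; Das and Jagtap, 2025). Dong et al. (2026) give such conditions for a radial law and compare them with the exact requirement in a scalar example.

To the best of our knowledge, the worst-case torque of coupled per-joint barriers is not known, nor has it been shown to stay finite over all choices of envelopes. This article settles both questions for inertia that varies arbitrarily between fixed bounds. Its contributions are as follows:

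- An explicit torque bound is proved for all odd increasing barriers. It involves neither the barrier gains, nor a lower bound on the envelopes, nor their ratios (Theorem 1).
- For constant envelopes and $n\ge2$, the bound is shown to be exact. It is approached by every choice of barriers when the widths are far apart. A smaller constant holds for equal widths and a common convex barrier, and the logarithmic barrier approaches it under large loads (Theorem 2). For fixed $n$, both constants are of order $\kappa^{n/2}$.
- A law that shares one scalar among the joints enforces the same constraints with a factor of order $\kappa^{1/2}$. For $n\ge2$, no bounded continuous state feedback has a smaller factor (Theorem 3).

The main proof uses one energy for each subset of joints. Induction over subsets of constraints is familiar from reflected diffusions (Dai and Williams, 1995), and our invariant set resembles a polymatroid (Edmonds, 1970). Bounds that are uniform over diagonal weights have a static precedent in Stewart (1989). No result of these three works is used.

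Section 2 formulates the problem, and Section 3 presents the control law. Section 4 contains the theorems and their proofs, Section 5 evaluates the constants, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathbf 1_k$ is the $k$-th unit vector. The $k$-th smallest of $|u_1|,\dots,|u_n|$ is denoted by $|u|_{(k)}$. For an index set $A$, the vector $u_A$ is $u$ with its entries outside $A$ set to zero, and $u_{<k}=u_{\{1,\dots,k-1\}}$.

## 2. System Dynamics and Problem Formulation

Consider the EL system

$$M(t,q)\ddot q+H(t,q,\dot q)=\tau,\qquad q,\tau\in\mathbb R^n,\tag{1}$$

where $H$ collects the Coriolis, gravity, friction and disturbance terms. Both $M$ and $H$ are measurable in $t$ and continuous in the state. Solutions are taken in the sense of Carathéodory, so a payload change may make $M$ jump but applies no impulse.

**Property 1.** $M$ is symmetric, and $0<\underline m I\le M(t,q)\le\overline m I$.

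**Property 2.** $H$ is bounded on bounded sets of $(q,\dot q)$, uniformly in $t$.

The controller knows neither these terms nor their bounds. No growth condition or skew-symmetry is required. Put $\kappa=\overline m/\underline m$, and define $\theta\in[0,\pi/2)$ by

$$\sec\theta=\frac{\kappa+1}{2\sqrt\kappa},\qquad \tan\theta=\frac{\kappa-1}{2\sqrt\kappa}.\tag{2}$$

**Assumption 1.** The desired trajectory $q_d$ is $C^2$, and $q_d,\dot q_d,\ddot q_d$ are bounded.

Let $e=q-q_d$. Joint $i$ is given a position envelope $b_i(t)$ and an envelope $c_i(t)$ for the velocity-level error defined in Section 3.

**Assumption 2.** The envelopes are positive and $C^1$. For some constants $\overline b,\omega,\rho,\nu$,

$$b_i\le\overline b,\qquad |\dot b_i|\le\omega b_i,\qquad c_i\le\rho b_i,\qquad \sum_i(-\dot c_i)_+\le\nu .$$

**Remark 1.** The envelopes need no positive lower bound, and their ratios may be unbounded. For example, $b_i=b_i(0)\exp(-\omega_it)$ and $c_i=\rho b_i$ are admissible for any rates $\omega_i\ge0$.

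**Control Problem:** Enforce the envelopes without knowledge of (1), and find the largest torque that this can require over all admissible plants and envelopes.

## 3. Proposed Control Solution

With $x_i=e_i/b_i$ and $\psi(x)=x/(1-x^2)$, define the error variable

$$s=\dot e+\alpha,\qquad \alpha_i=b_i\psi(x_i).\tag{3}$$

This is the variable of Sankaranarayanan et al. (2023), with the barrier multiplied by $b_i^2$ so that $b_i$ may vanish. From (1),

$$M\dot s=\tau+w,\qquad w=M(\dot\alpha-\ddot q_d)-H.\tag{4}$$

We call $w$ the *load*, because $-w$ is the torque that would hold $s$ constant.

A *barrier* is an odd $C^1$ bijection $f:(-1,1)\to\mathbb R$ with $f'>0$. Examples are the positive multiples of $\xi/(1-\xi^2)$, $\tan(\pi\xi/2)$ and $\ln\frac{1+\xi}{1-\xi}$. Given barriers $f_1,\dots,f_n$, the control law is

$$\tau=-u,\qquad u_i=f_i(\xi_i),\qquad \xi_i=s_i/c_i .\tag{5}$$

This is the usual approximation-free cascade (cf. Bechlioulis and Rovithakis, 2014). The initial state is required to satisfy $|e_i(0)|<b_i(0)$ and $|s_i(0)|<c_i(0)$.

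The load depends on the state, so it must first be bounded.

**Lemma 1.** Let $\gamma=\max\{\rho+\omega,\ \max_i|\psi(x_i(0))|\}$. As long as $|s_i|<c_i$ for all $i$,

$$|\psi(x_i)|\le\gamma,\qquad |\dot e_i|\le(\gamma+\rho)b_i,\qquad |\dot\alpha_i|\le\gamma' b_i,\tag{6}$$

where $\gamma'$ depends only on $\gamma$. Moreover, $\|w\|\le\overline D$, where $\overline D$ depends only on the plant, $q_d$, $\overline b$, $\rho$ and $\gamma$.

*Proof:* We have $\dot x_i=-\psi(x_i)+s_i/b_i-x_i\dot b_i/b_i$. The last two terms have total size at most $\rho+\omega$. Hence $|\psi(x_i)|\le\gamma$ and $|\dot x_i|\le2\gamma$. The bound on $\dot e_i$ follows from (3). The identity $\dot\alpha_i=\dot b_i\psi(x_i)+b_i\psi'(x_i)\dot x_i$ gives the bound on $\dot\alpha_i$. Thus $q$, $\dot q$ and $\dot\alpha$ are bounded, and Properties 1–2 bound $w$. ∎

The inertia enters the analysis through one inequality.

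**Lemma 2.** Let $p$ be a unit vector, and let $u=Up+u_\perp$ with $u_\perp\perp p$. Then

$$p^TM^{-1}(w-u)\le a\,\big(\|w\|\sec\theta+\|u_\perp\|\tan\theta-U\big),\qquad a=p^TM^{-1}p\ge1/\overline m.\tag{7}$$

*Proof:* The Kantorovich inequality (Horn and Johnson, 2013, Sec. 7.4) gives $p^TM^{-1}p\ge\|M^{-1}p\|\cos\theta$. Therefore $M^{-1}p=a(p+v)$ with $v\perp p$ and $\|v\|\le\tan\theta$. The left side of (7) equals $a\big((p+v)^Tw-U-v^Tu_\perp\big)$, and $\|p+v\|\le\sec\theta$. ∎

Two cases are distinguished.

- In the *general case*, the barriers and envelopes are arbitrary, and we set $n_k=1$.
- In the *matched case*, all $c_i$ coincide, and all $f_i$ equal one barrier that is convex on $[0,1)$. We then set $n_k=n-k+1$.

In either case, define $\Gamma_1\le\dots\le\Gamma_n$ by

$$\boxed{\ \sqrt{n_k}\;\Gamma_k=\sec\theta+\tan\theta\,\sqrt{\Gamma_1^2+\dots+\Gamma_{k-1}^2}\ }\tag{8}$$

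## 4. Closed-Loop Stability Analysis

### 4.1 The torque bound

**Theorem 1.** Under Properties 1–2 and Assumptions 1–2, consider any maximal solution of (1), (5) that starts inside the envelopes.

(i) The solution exists for all $t\ge0$. It satisfies $|e_i|<b_i$, $|s_i|<c_i$ and $|\dot e_i|\le(\gamma+\rho)b_i$.

(ii) Let $\|w\|\le D$ almost everywhere; $D=\overline D$ is always admissible. Then, for all $t\ge 0$ and all $k$,

$$|\tau(t)|_{(k)}\le\Gamma_kK_0,\qquad K_0=\max\{D+2\overline m\nu,\ \|\tau(0)\|_\infty/\Gamma_1\}.\tag{9}$$

(iii) Let $D_\infty$ and $\nu_\infty$ be the essential upper limits of $\|w\|$ and $\sum_i(-\dot c_i)_+$ as $t\to\infty$. Then

$$\limsup_{t\to\infty}|\tau(t)|_{(k)}\le\Gamma_k(D_\infty+2\overline m\nu_\infty).$$

*Proof:* We work on the maximal interval of existence, on which Lemma 1 applies. Fix $K>D+2\overline m\nu$ and set $\lambda_k=K\Gamma_k$. Define

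$$\Psi_i(\xi)=\int_0^\xi f_i,\qquad P_i(\lambda)=\Psi_i\big(f_i^{-1}(\lambda)\big).$$

Each $P_i$ is strictly increasing on $[0,\infty)$ and satisfies $0\le P_i(\lambda)\le\lambda$. Since $f_i$ is odd, $\Psi_i(\xi_i)=P_i(|u_i|)$.

For each nonempty $A\subseteq\{1,\dots,n\}$, let $k(A)=n+1-|A|$ and

$$V_A=\sum_{i\in A}c_i\big[P_i(|u_i|)-P_i(\lambda_{k(A)})\big].\tag{10}$$

Put $V_\emptyset=0$. Note that smaller sets are compared with higher torque levels.

*Step 1: If $V_A>0$, then $\|u_A\|>\sqrt{n_k}\,\lambda_k$ with $k=k(A)$.*

In the general case, some term of (10) is positive, so $|u_i|>\lambda_k$ for some $i\in A$.

In the matched case, the function $y\mapsto P(\sqrt y)$ has derivative $\frac12(f^{-1})'(\sqrt y)$. This derivative is nonincreasing, so the function is concave. By Jensen's inequality, the mean of $u_i^2$ over $A$ exceeds $\lambda_k^2$. The claim follows because $|A|=n_k$.

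*Step 2: Let $V_A\ge0$, with $A$ possibly empty, and let $V_{A'}\le0$ for all $A'\supsetneq A$. Then, for $1\le j\le n-|A|$, the $j$-th smallest of the $|u_i|$ with $i\notin A$ is at most $\lambda_j$.*

Let $B$ index the $n-|A|-j+1$ largest of these numbers. Then $k(A\cup B)=j$, and

$$0\ge V_{A\cup B}=\sum_{i\in A}c_i\big[P_i(|u_i|)-P_i(\lambda_j)\big]+\sum_{i\in B}c_i\big[P_i(|u_i|)-P_i(\lambda_j)\big].$$

If $A$ is nonempty, then $\lambda_j\le\lambda_{k(A)}$, so the first sum is at least $V_A\ge0$. In all cases the second sum is therefore nonpositive. Hence the smallest $|u_i|$ with $i\in B$ is at most $\lambda_j$, as claimed.

*Step 3: At almost every time at which $V_A>0$ and $V_{A'}\le0$ for all $A'\supsetneq A$,*

$$\dot V_A\le-\lambda_1\mu,\qquad \mu=(K-D)/\overline m-2\nu>0.\tag{11}$$

Let $k=k(A)$. Differentiating (10) gives

$$\dot V_A=u_A^T\dot s-\sum_{i\in A}\dot c_i\big[\xi_iu_i-\Psi_i(\xi_i)+P_i(\lambda_k)\big].$$

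Since $0\le\Psi_i(\xi_i)\le\xi_iu_i\le|u_i|$, each bracket lies between $0$ and $|u_i|+\lambda_k$. By Step 1, it is at most $2\|u_A\|$. Hence

$$\dot V_A\le u_A^T\dot s+2\nu\|u_A\|.$$

There are $k-1$ joints outside $A$, so Step 2 gives $\|u-u_A\|^2\le\lambda_1^2+\dots+\lambda_{k-1}^2$. Together with Step 1 and (8), this yields

$$\|u_A\|>K\sec\theta+\|u-u_A\|\tan\theta .$$

Lemma 2 with $p=u_A/\|u_A\|$ now gives $u_A^T\dot s\le-\|u_A\|(K-D)/\overline m$. As $\|u_A\|\ge\lambda_1$, (11) follows.

*Step 4: Conclusion.*

Take $K>K_0$. Then $|u_i(0)|\le\lambda_1$ for all $i$, so every $V_A(0)\le0$. We use downward induction on $|A|$. If all strict supersets of $A$ have $V_{A'}\le0$ at all times, then (11) prevents $V_A$ from becoming positive. Thus all $V_A$ remain nonpositive.

Step 2 with $A=\emptyset$ gives $|u|_{(k)}\le K\Gamma_k$. Letting $K\downarrow K_0$ proves (9) on the maximal interval.

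By (6) and (9), the variables $x_i$ and $\xi_i$ stay in a compact subset of $(-1,1)$. The envelopes are bounded away from zero on every finite interval. The solution is therefore global, which proves (i) and (ii).

For (iii), take $K>D_\infty+2\overline m\nu_\infty$. From some time on, (11) holds with a fixed $\mu>0$. Hence $V_{\{1,\dots,n\}}$ becomes nonpositive in finite time and stays so. The same then happens for all sets of size $n-1$, and so on down to the singletons. Step 2 with $A=\emptyset$ completes the proof. ∎

**Remark 2 (Vanishing envelopes).** Suppose that $b_i\to0$ and $\dot c_i\to0$, as in Remark 1 with $\omega_i>0$. Suppose also that $M$ and $H$ are uniformly continuous in the state on bounded sets, uniformly in $t$. Let

$$\tau_d=M(t,q_d)\ddot q_d+H(t,q_d,\dot q_d)$$

be the torque of perfect tracking. Then (6) gives $w+\tau_d\to0$. Every position and velocity error vanishes at its own prescribed rate, and $\limsup\|\tau\|_\infty\le\Gamma_n\limsup\|\tau_d\|$.

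**Remark 3 (Nonsymmetric gains).** Consider a loop $\dot s=G(t)(\tau+w)$ with $G+G^T\ge2g_-I>0$ and $\|G\|\le g_+$. Lemma 2 holds for this loop with $G$ in place of $M^{-1}$, $\cos\theta=g_-/g_+$ and $\overline m=1/g_-$. To see this, decompose $G^Tp$ in its proof. Hence (9) also holds for this loop.

### 4.2 Exactness of the bound

**Theorem 2.** Let $n\ge2$, $0<\underline m\le\overline m$ and $\varepsilon\in(0,1)$. Consider either of the following settings:

(a) the general case, with any given barriers and any $D>0$;

(b) the matched case, with $f(\xi)=\ln\frac{1+\xi}{1-\xi}$ and any sufficiently large $D$.

Then there are arbitrarily small constant envelopes $b_i=c_i$ and a plant $M(t)\ddot q+d(t)=\tau$, with $M$ piecewise constant and satisfying Property 1, for which the following holds. With $q_d=0$ and zero initial state, $\|w\|\le D$ and $\|d\|\le(1+\varepsilon)D$ throughout, and at some time $T$,

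$$|\tau_k(T)|\ge(1-\varepsilon)\,\Gamma_kD,\qquad k=1,\dots,n.\tag{12}$$

*Proof:* We first construct $M(t)$ and $w(t)$ for the loop $M\dot s=w-u$ with $s(0)=0$. The construction has $n$ stages. Stage $k$ uses the torques already stored in joints $1,\dots,k-1$ to load joint $k$.

*Step 1: An extremal inertia and load.*

Let $h=\frac12(\underline m^{-1}+\overline m^{-1})$. Given orthonormal vectors $p,r$, let $M^{-1}$ equal $hI$ on the orthogonal complement of $\operatorname{span}\{p,r\}$. In the basis $(p,r)$, let

$$M^{-1}=h\begin{bmatrix}\cos^2\theta&-\sin\theta\cos\theta\\-\sin\theta\cos\theta&1+\sin^2\theta\end{bmatrix},\qquad w=D(p\cos\theta-r\sin\theta).\tag{13}$$

This block has eigenvalues $h(1\pm\sin\theta)$, which are $1/\underline m$ and $1/\overline m$. Thus Property 1 holds, and $\|w\|=D$. Put $\Delta=D\sec\theta+r^Tu\tan\theta-p^Tu$. Direct multiplication gives

$$p^T\dot s=h\Delta\cos^2\theta,\qquad r^T\dot s=-h\big(D\sin\theta+r^Tu+\Delta\sin\theta\cos\theta\big).\tag{14}$$

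Define the target levels and a tolerance by

$$\lambda_k=(1-\varepsilon/2)\Gamma_kD,\qquad \eta=\varepsilon/(8\sqrt n).$$

Since $\Gamma_1\ge1/\sqrt n$, we have $2\eta D<\lambda_1$ and $\lambda_k-\eta D>(1-\varepsilon)\Gamma_kD$.

Let $p_k=\mathbf 1_k$ in (a), and $p_k=(\mathbf 1_k+\dots+\mathbf 1_n)/\sqrt{n_k}$ in (b). The subspaces

$$S_k=\operatorname{span}\{\mathbf 1_1,\dots,\mathbf 1_{k-1},p_k\}$$

increase with $k$. In both settings, $s\in S_k$ implies $u\in S_k$.

*Step 2: The first stage.*

Fix a unit vector $r_0\perp p_1$. Average the two vector fields obtained from (13) with $p=p_1$ and $r=\pm r_0$. The off-diagonal terms cancel, and so do the $r_0$-components of $M^{-1}w$. The averaged field therefore leaves $S_1$ invariant, and on $S_1$,

$$p_1^T\dot s=h(D\sec\theta-p_1^Tu)\cos^2\theta .$$

As $\sqrt{n_1}\,\lambda_1<D\sec\theta$, the value $u_1=\lambda_1$ is reached in finite time. The stage ends there. The averaging is removed in Step 5.

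*Step 3: Stage $k\ge2$.*

Let $N=\|\lambda_{<k}\|$. Apply (13) with $p=p_k$ and $r=\lambda_{<k}/N$ until $u_k=\lambda_k$. The subspace $S_k$ is invariant during this stage. Suppose for the moment that

$$\|u_{<k}-\lambda_{<k}\|\le\eta D.\tag{15}$$

By (8), $D\sec\theta+N\tan\theta-\sqrt{n_k}\,\lambda_k=\frac12\varepsilon D\sec\theta$. Hence $\Delta\ge\varepsilon D/4$ while $u_k\le\lambda_k$.

By (14), $s_k$ increases at a rate of at least $h\varepsilon D\cos^2\theta/(4\sqrt n)$, so the stage ends in finite time. Meanwhile, $\|\dot s\|\le(D+\|u\|)/\underline m$, and $\|u\|\le\|\lambda\|+\eta D$. It follows that each $s_j$ with $j<k$ moves by at most $C$ times the distance travelled by $s_k$ in this stage. The constant $C$ depends only on $n$, $\kappa$ and $\varepsilon$.

*Step 4: Verification of (15).*

We show that, up to any first time of equality in (15), the inequality is in fact strict. It therefore holds throughout.

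In (a), take $c_k=c_1\delta^{k-1}$ with $0<\delta<1$. In stage $k$, the variable $s_k$ travels less than $c_k$. Hence $\xi_j$ changes by at most $nC\delta$ over all stages after stage $j$. By continuity of $f_j$ at $f_j^{-1}(\lambda_j)$, (15) is strict for small $\delta$. This choice of $\delta$ does not depend on $c_1$.

In (b), take $c_k=c_1$, and put $\zeta(\lambda)=1-f^{-1}(\lambda)=2/(1+\exp\lambda)$. Stage $k$ starts from $u_k=\lambda_{k-1}$, so $s_k$ travels less than $c_1\zeta(\lambda_{k-1})$.

The earlier joints move away from their boundaries. Indeed, the component of $u$ orthogonal to $p$ and $r$ has norm at most $\eta D$, and (14) gives $r^T\dot s\le-h(N-\eta D)$. Consequently, for $j<k$,

$$\dot s_j\le-h(N-\eta D)\lambda_j/N+h\eta D\le-h(\lambda_j-2\eta D)<0 .$$

Since $\zeta(\lambda_{k-1})\le\zeta(\lambda_j)$, we have after stage $j$

$$\zeta(\lambda_j)\le1-\xi_j\le(1+nC)\,\zeta(\lambda_j).$$

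For large $D$, the right side is at most $1$. Then

$$\lambda_j-\ln(2+2nC)\le u_j\le\lambda_j .$$

This error does not grow with $D$, so (15) is strict for all sufficiently large $D$.

*Step 5: Realization by a plant.*

At the end of stage $n$, the inequalities (12) hold strictly. Keep the stage durations fixed, and replace the averaged field of stage 1 by rapid periodic alternation between its two constituents. All the fields are locally Lipschitz. By Gronwall's inequality, the new trajectory converges uniformly to the old one as the period tends to zero. Hence (12) holds for a piecewise constant pair $M(t),w(t)$.

Finally, define $e$ by $\dot e=s-\alpha$ and $e(0)=0$. Set $d=M\dot\alpha-w$ on $[0,T]$. After $T$, set $d=0$ and keep $M$ constant. Then $q=e$ solves the closed loop, and its load on $[0,T]$ is the constructed $w$. Lemma 1 with $\rho=1$ and $\omega=0$ gives $\|M\dot\alpha\|\le\overline m\gamma'\sqrt n\,c_1$. For small $c_1$, this is at most $\varepsilon D$, which gives the stated bounds on $d$ and $w$. ∎

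Thus, for constant envelopes and $\tau(0)=0$, the supremum of $\sup_t|\tau|_{(k)}/\operatorname{ess\,sup}_t\|w\|$ is exactly $\Gamma_k$, for every $k$. This also gives an exact threshold for actuator sizing.

**Corollary 1.** Let $n\ge2$, and fix any barriers and any $D>0$. Clip each torque in (5) at $\pm\overline\tau$. Consider constant envelopes, zero initial torque and loads $\|w\|\le D$. The constraints $|s_i|<c_i$ hold for all such envelopes and all plants with Properties 1–2 if and only if $\overline\tau\ge\Gamma_nD$, where $\Gamma_n$ is the constant of the general case.

*Proof:* Let $\overline\tau\ge\Gamma_nD$. The clipped law is strictly increasing up to the level $\overline\tau$ and constant beyond it. Steps 1–4 of Theorem 1 use the barriers only up to the levels attained, provided that $|u_i|\le\overline\tau$ for the unclipped law. To verify this proviso, suppose that a solution of the clipped loop has $|f_i(\xi_i)|>\overline\tau$ for some $i$ at some time.

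Define $V_A$ as in (10), with $\lambda_k=\Gamma_kD\le\overline\tau$ and with $P_i(|u_i|)$ replaced by the integral of the clipped law from $0$ to $\xi_i$. This integral is still strictly increasing in $|\xi_i|$. If $V_A>0$, some clipped torque in $A$ has magnitude at least $\lambda_{k(A)}$. Step 2 is unchanged, and Step 3 gives $\dot V_A\le0$ because $\nu=0$. Hence all $V_A$ remain nonpositive. The singleton inequalities give $|\xi_i|\le f_i^{-1}(\Gamma_nD)<1$, a contradiction. So clipping never occurs, and the constraints hold.

Now let $\overline\tau<\Gamma_nD$, and let $k$ be the first index with $\Gamma_kD>\overline\tau$. Run construction (a) with $\varepsilon$ so small that $\lambda_k>\overline\tau$. Joints $j<k$ are not clipped, since $\lambda_j+\eta D<\Gamma_jD\le\overline\tau$. In stage $k$, the clipped torque never reaches $\lambda_k$. Extend the law by its clipped value for $|\xi_k|\ge1$. For small $\delta$, the variable $s_k$ then increases to $2c_k$. The crossing of $c_k$ persists under the approximation of Step 5. ∎

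### 4.3 A shared barrier

The growth in $n$ disappears if the joints share one scalar. Choose a positive, nonincreasing, locally Lipschitz function $\sigma(t)\le\min_ic_i(t)$. For a barrier $f$, replace (5) by

$$z_i=\operatorname{sgn}(s_i)\,(|s_i|-c_i+\sigma)_+,\qquad \tau=-f\!\left(\frac{\|z\|}{\sigma}\right)\frac{z}{\|z\|},\tag{16}$$

with $\tau=0$ at $z=0$. The inequality $\|z\|<\sigma$ implies $|s_i|<c_i$ for all $i$. For any initial state inside the envelopes, it holds at $t=0$ if $\sigma(0)$ is small enough.

The argument below is the familiar one for unit-vector feedback (cf. Gutman, 1979). It provides the benchmark for Theorems 1 and 2.

**Theorem 3.**

(a) Under Properties 1–2 and Assumptions 1–2, let $|e_i(0)|<b_i(0)$ and $\|z(0)\|<\sigma(0)$. Then the law (16) achieves Theorem 1(i). If $\|w\|\le D$, then

$$\|\tau(t)\|\le\max\{\|\tau(0)\|,\ D\sec\theta+\overline m\nu\}.$$

(b) Let $n\ge2$, and let $\tau(t,q,\dot q)$ be any continuous feedback with $\|\tau\|\le\overline\tau<D\sec\theta$. For every initial state, some plant $M(t)\ddot q+d(t)=\tau$ with Property 1 and $\|d\|\le D$ has an unbounded solution.

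*Proof:* (a) Put $y=\|z\|/\sigma$ and $p=z/\|z\|$. For $0<y<1$, almost everywhere,

$$\sigma\dot y=p^T\dot s-\sum_i|p_i|\dot c_i+(\|p\|_1-y)\dot\sigma\le p^T\dot s+\nu .$$

By Lemma 2 with $u_\perp=0$, the right side is negative whenever $f(y)>D\sec\theta+\overline m\nu$. This proves the bound. Global existence follows as in Theorem 1.

(b) Choose $\beta>0$ with $\beta\tan\theta<D\sec\theta-\overline\tau$. Use (13) with $p=\mathbf 1_1$ and $r=\pm\mathbf 1_2$, and set $d=-w$. Start with the sign for which $r^T\tau\le0$, and reverse $r$ whenever $r^T\tau$ reaches $\beta$. The acceleration is bounded and the feedback is continuous, so the reversals do not accumulate. The calculation in (14) gives

$$\ddot q_1\ge h\,(D\sec\theta-\beta\tan\theta-\overline\tau)\cos^2\theta>0 .$$

Hence $q_1$ is unbounded. ∎

## 5. Numerical Values and Analysis

### 5.1 Growth of the constants

In the general case, put $N_k=(\Gamma_1^2+\dots+\Gamma_k^2)^{1/2}$. By (8) and the triangle inequality,

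$$N_k\sec\theta\le N_{k+1}\le(N_k+1)\sec\theta,\qquad N_1=\sec\theta .$$

Therefore

$$\sin\theta\,\sec^n\theta\ \le\ \Gamma_n\ \le\ \sum_{j=1}^n\sec^j\theta .$$

For $\kappa>1$, the worst-case torque is thus exponential in $n$, with exact base $\sec\theta$. For fixed $n$ and $\kappa\to\infty$, (8) gives $\Gamma_n\sim(\sqrt\kappa/2)^n$ in the general case and $\Gamma_n\sim(\sqrt\kappa/2)^n/\sqrt{n!}$ in the matched case.

**Table 1.** Worst-case ratio of peak joint torque to peak load, from (2) and (8).

| $\kappa$ | Shared barrier | Matched, $n=2$ | Matched, $n=3$ | Matched, $n=6$ | General, $n=2$ | General, $n=3$ | General, $n=6$ |
|---|---|---|---|---|---|---|---|
| 4 | 1.25 | 1.91 | 2.34 | 3.21 | 2.19 | 3.14 | 7.36 |
| 25 | 2.60 | 7.01 | 13.7 | 53.0 | 8.84 | 24.7 | 451 |
| 100 | 5.05 | 22.7 | 74.8 | 1239 | 30.0 | 156 | $2.02\times10^4$ |

### 5.2 Discussion

The construction in Theorem 2 explains the amplification. A joint with a soft barrier retains its torque for some time. A change of inertia turns that torque into a load on a stiffer joint, which must answer with a larger torque. Each joint can repeat this effect on the next. Theorem 1 shows that no other sequence of events does worse.

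Few payload changes are needed. Replace stage 1 of construction (a) by $M=h^{-1}I$ and $w=D\mathbf 1_1$. The same argument then applies with $\Gamma_1$ replaced by $1$. Thus $n-1$ changes of inertia already produce a torque above $D\tan\theta\sec^{n-2}\theta$.

The values in Table 1 are worst cases over Property 1. The extremal plants change their inertia on the time scales of the individual barrier loops. For constant or slowly varying inertia, the upper bounds remain valid, but we do not claim that they are attained. The coefficient of $\nu$ in (9) is also not claimed to be optimal.

## 6. Conclusions

The worst-case torque of per-joint barrier feedback has been determined for fully actuated EL systems with arbitrarily switching inertia and symmetric constraints. For constant envelopes and zero initial torque, its ratio to the load is given exactly by the recursion (8). Tightening the envelopes does not raise this ratio, and the errors can be made to vanish at individual rates with bounded torque. The ratio does grow exponentially with the number of independent barriers, and a single shared barrier removes this growth. The exact constants for constant inertia and for asymmetric constraints remain open.
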